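# The Multiplayer Colonel Blotto Game with Unequal Budgets: A Complete Solution on Atomless Spaces and Exact Equilibria with Bounded Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Measure Space Blotto game, $k$ players with hard budgets and common values compete over a measurable battleground. For equal budgets, Jayanti constructed equilibria on equipartitionable battlegrounds and characterized the symmetric fair equilibria on the unit interval. We allow arbitrary budgets $B_1\ge\dots\ge B_k>0$. On every atomless battleground we characterize all Nash equilibria and determine the set of equilibrium payoffs. This set is a line segment, and it is a single point exactly when $k=2$ or $B_1=B_2$. As a special case, we prove Jayanti's conjecture that symmetric equilibria of Interval Blotto are fair. On general battlegrounds, including finite ones, we construct exact equilibria whenever no atom carries more than a fraction $B_k/(2\bar L)$ of the total value, where $\bar L=2B_1+B_3+\dots+B_k$. When this fraction is at most $B_k/(3\bar L)$, we also give an explicit sampler.

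## 1 Introduction

In Borel's *Colonel Blotto game* [5], rival commanders simultaneously divide fixed budgets among battlefields, and each battlefield goes to whoever commits the most to it. The game is a standard model of elections and advertising. Its difficulty comes from the hard budget constraint, which every realization of a mixed strategy must obey. The relaxation in which budgets hold only in expectation is called *General Lotto*.

Jayanti [7] replaced the finite list of battlefields by a measure space and proved two theorems for $k$ players with equal budgets. The first constructs an equilibrium when the battleground splits into $k$ parts of equal value. The second concerns the unit interval. It shows that if an equilibrium is both *symmetric* (all players use one strategy) and *fair* (bids have one distribution at all points), then its marginals are $k\cdot\mathrm{Beta}(\frac1{k-1},1)$. Jayanti conjectured that fairness follows from symmetry, and asked for efficiently sampleable equilibria with unequal budgets. We extend both theorems to unequal budgets, and we remove symmetry and fairness from the second.

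### 1.1 Informal Description of the Solution

Normalize the total value to one, order the budgets as $B_1\ge\dots\ge B_k>0$, and write

$$S=B_2+\dots+B_k,\qquad T=B_1+S,\qquad L_-=\max\{T,2B_1\},\qquad \bar L=T+B_1-B_2 .$$

On an atomless battleground, every equilibrium has a *ceiling* $L$, which is the highest bid per unit of value. Each of Players $2,\dots,k$ in effect buys value at the price $L$, and Player 1 keeps the rest. The ceiling depends on how the players spread out. It is lowest when the battleground is divided into two-player duels, and highest when everyone competes everywhere.

### 1.2 Our Contributions

1. **All equilibria on atomless battlegrounds (Theorem 5.1).** For any number of players and any budgets, we describe all equilibria by explicit formulas for their marginals. Jayanti's characterization and conjecture follow (Corollary 5.6).

2. **All equilibrium payoffs on atomless battlegrounds (Theorem 5.1).** The payoff vectors are exactly
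$$\left(1-\frac SL,\ \frac{B_2}{L},\dots,\frac{B_k}{L}\right),\qquad L_-\le L\le L_+,$$
where $L_+\le \bar L$ is the ceiling of the fair equilibria. An equilibrium with ceiling $L_-$ can be sampled in $O(k)$ time (Theorem 4.5). The main step in finding the payoff set is a strict convexity property of the equilibria of all-pay auctions.

3. **Exact equilibria in the presence of atoms (Theorem 4.6).** An equilibrium exists if no atom has value above $B_k/(2\bar L)$, or above $B_k/\bar L$ when $B_2=B_k$. The latter bound covers all of Jayanti's equipartitionable games, and for $k=2$ it is the condition of Perchet, Rigollet and Le Gouic [13]. If no atom has value above $B_k/(3\bar L)$, we give a sampler that takes linearly many steps after preprocessing. On equally valued battlefields, the existence bound is within a factor of three of the best possible for equilibria that also solve the Lotto game.

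### 1.3 Organization of the Paper

Section 2 reviews earlier work, and Section 3 defines the game. Section 4 constructs equilibria. Section 5 characterizes equilibria and payoffs on atomless battlegrounds. Section 6 lists what remains open.

## 2 Prior work

The two-player theory runs from Gross and Wagner [6] to Roberson [14] and Kovenock and Roberson [8]. The last two papers use Lagrange multipliers to turn each battlefield into an all-pay auction, and we do the same. Perchet, Rigollet and Le Gouic [13] applied the joint mixability theorem of Wang and Wang [15] to couple the two-player Lotto marginals. For common values this succeeds exactly when no battlefield has value above $B_2/(2B_1)$. Bichler and Ghosh [2] recently gave an exact linear-time sampler in that range.

With more players and equal budgets, Myerson [12] found the Beta marginals of the Lotto game. Boix-Adserà, Edelman and Jayanti [4] coupled them for three players when no battlefield has value above $1/3$, and for more players on equipartitionable battlefields. Jayanti [7] carried the second construction over to measure spaces.

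The closest work on unequal budgets is by Liu, Ni, Shen, Wang and Zhang [9], and concerns the Lotto game. They prove that equilibria exist, describe them on a single battlefield, and show uniqueness there when $B_1=B_2$. They also give an example of non-uniqueness on several battlefields. Our fair marginals are their single-battlefield equilibria. For integer allocations, computing approximate Blotto equilibria is PPAD-complete already with three players, common values and unequal budgets [3].

We rely on the classification of all-pay auction equilibria by Baye, Kovenock and de Vries [1]. They also showed that the strongest bidder's expected bid is extremal when the rivals play symmetrically and when only one rival is active. That observation is a precursor of the two endpoints of our segment. With budgets, all $k$ expected bids must be controlled at once.

## 3 The Measure Space Blotto Game

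**Definition 3.1** (after [7]). There are $k\ge2$ players and a measurable space $\Omega$. It carries a finite budget measure $\beta$ and a value measure $\upsilon$ with $\upsilon(\Omega)=1$, each absolutely continuous with respect to the other. A strategy of Player $i$ is a jointly measurable random function $\Phi_i:\Omega\to\mathbb R_+$, drawn independently of the other players' functions. In the *Blotto* game, $\int\Phi_i\,d\beta\le B_i$ must hold almost surely. In the *Lotto* game, it must hold in expectation. Each point is shared equally among its highest bidders, and the payoff $U_i$ is the expected $\upsilon$-integral of Player $i$'s share. △

Multiplying all bids by $d\beta/d\upsilon$ changes no winner. We therefore measure bids per unit of value and take $\beta=\upsilon$. Finite battlegrounds give the classical game. *Interval Blotto* is the case of Lebesgue measure on $[0,1]$ and unit budgets. In these units all our constructions and deviations are bounded, so the results also hold if bid functions are required to be bounded.

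The *marginal* of Player $i$ at $x$ is the law of $\Phi_i(x)$. By Fubini's theorem, payoffs depend only on the marginals, which we identify when they agree almost everywhere. A profile is *fair* if each player's marginal is the same at almost every point. We identify laws with their CDFs, and call a law on $\mathbb R_+$ *concave* if its CDF is concave on $\mathbb R_+$. A concave law may have an atom at zero.

## 4 Calculating Equilibria with Unequal Budgets

### 4.1 All-Pay Distributions and a Sufficient Condition

The following distributions are the equilibria of [1], in a parametrization suited to budgets.

**Definition 4.1.** A *threshold vector of level* $q\in(0,1)$ is a vector $p\in[0,1]^k$ with $p_1=0$ and $p_2\cdots p_k=q$. A threshold vector of level $0$ is a vector in $[0,1]^k$ with at least two zero coordinates. Assuming $p_1=0$, put

$$u_0=\min_{i\ge2}p_i,\qquad P(u)=\prod_{i\ge2}\max\{u,p_i\},\qquad t(u)=\frac{P(u)-q}{1-q}.$$

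The map $t(\cdot)$ is an increasing convex bijection from $[u_0,1]$ to $[0,1]$. Let $u(\cdot)$ be its inverse, and define CDFs on $[0,1]$ by

$$G^p_1(t)=\frac{t\,u(t)}{q+(1-q)t},\qquad G^p_i(t)=\max\{u(t),p_i\}\quad(i\ge2),$$

with $G_1^p(0)=0$. Let $m_i(p)$ be the mean of $G_i^p$.

At level $0$, the second formula holds for $i=1$ too, and $t(u)=u^{-1}\prod_{i\ge1}\max\{u,p_i\}$. These expressions are symmetric in the players, and we use them as the definition when $p_1\neq0$. △

Thus $p_i$ is the probability that Player $i$ bids zero. The vector $p=0$ gives every player the law $\mathrm{Beta}(\frac1{k-1},1)$.

**Lemma 4.2.** *Let $p$ have level $q$, with $p_1=0$.*

*(a) Against the other players' laws, a bid $t\ge0$ earns Player 1 an expected share of at most $q+(1-q)t$, and earns Player $i\ge2$ at most $t$. Equality holds almost surely under the player's own law.*

*(b) For $i\ge2$ we have $m_i=\int_{p_i}^1t(u)\,du$. Moreover, $\sum_{i\ge2}m_i=(1-q)(1-m_1)$.*

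*(c) $G_1$ is concave, and so is $G_i$ if $p_i=u_0$. If $i,j\ge2$ are distinct and $p_j\le p_i$, then $m_i\le1/3$.*

*(d) $m_1\le1/2$, strictly so if two of $p_2,\dots,p_k$ are below $1$. Also, $m_1-m_i\ge q(1-m_1)$ for every $i\ge2$.*

*Proof.* (a) On $[0,1]$ we have $\prod_{j\ne1}G_j=q+(1-q)t$, and $\prod_{j\ne i}G_j=tu/\max\{u,p_i\}$ for $i\ge2$. No law has a positive atom, and $G_1$ has no atom at all. The positive bids of Player $i\ge2$ satisfy $u(t)\ge p_i$ almost surely. For $t>1$ the bounds are trivial.

(b) The quantile function of $G_i$ is $t(u)$ for $u>p_i$, and zero otherwise. By (a), the expected shares are $q+(1-q)m_1,m_2,\dots,m_k$, and they sum to one.

(c) The function $u(\cdot)$ is concave, which settles the case $p_i=u_0$. Between breakpoints, $u=Cs^{1/N}$ with $s=q+(1-q)t$, a constant $C>0$ and an integer $N\ge1$. There
$$G_1=C\,\frac{s^{1/N}-qs^{1/N-1}}{1-q}$$
is concave. At each breakpoint $u'$ drops, and hence so does $G_1'$. For the last claim, $t(u)\le P(u)\le u^2$ when $u\ge p_i$.

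(d) We have $\sum_{i\ge2}(1-G_i)\ge1-\prod_{i\ge2}G_i=(1-q)(1-t)$, strictly if two of the factors are below $1$. Integrating and using (b) gives the first claim. Next, $G_i-G_1\ge u-G_1=q(1-t)G_1/t$. Since $1-m_1=\int_0^1G_1$,
$$m_1-m_i-q(1-m_1)\ \ge\ q\int_0^1(1-2t)\frac{G_1(t)}t\,dt.$$
The right side is nonnegative because $G_1(t)/t$ is nonincreasing. □

**Definition 4.3.** A family of marginals is *canonical*, with level $q\in[0,1)$ and ceiling $L>0$, if there is a measurable map $x\mapsto p(x)$ into the threshold vectors of level $q$ such that, for every $i$:

- Player $i$'s marginal at almost every $x$ is $G_i^{p(x)}(\cdot/L)$;
- $L\int m_i(p(x))\,d\upsilon(x)=B_i$. △

**Lemma 4.4.** *A Blotto or Lotto profile with canonical marginals is a Nash equilibrium. It satisfies*

$$L=B_1+\frac S{1-q},\qquad L_-\le L\le\bar L,\qquad U_1=1-\frac SL,\qquad U_i=\frac{B_i}L\quad(i\ge2). \tag{1}$$

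*Proof.* By Lemma 4.2(a), no deviation earns Player 1 more than $q+(1-q)B_1/L$, or Player $i\ge2$ more than $B_i/L$. The profile attains these bounds.

Integrating (b) gives $S=(1-q)(L-B_1)$. Hence $L\ge T$, with equality when $q=0$. By (d), all the means $m_i$ are at most $1/2$, so $L\ge2B_1$. If $q>0$, integrating the last inequality in (d) gives $B_1-B_2\ge q(L-B_1)=L-T$. □

### 4.2 Atomless Battlegrounds

An atomless battleground admits a map $\tau:\Omega\to[0,1)$ that carries $\upsilon$ to Lebesgue measure. We regard $[0,1)$ as a circle and assign arcs to the players by McNaughton's wrap-around rule [11]. Braces denote fractional parts.

**Algorithm 1:** Sampling a bid function for Player $i$, given $\tau$.

1. Set $L=L_-$ and $q=\max\{0,1-S/B_1\}$. Set $q_1=0$, and $q_j=q$ for $j\ge2$.
2. Set $a_j=2B_j/((1-q_j)L)$ for all $j$, and let $s(x)=\{\tau(x)-a_1-\dots-a_{i-1}\}$.
3. Draw $\xi$ uniformly from $[0,1)$.
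4. Return the function equal to $L\,(\{\xi+s(x)/a_i\}-q_i)_+/(1-q_i)$ where $s(x)<a_i$, and to $0$ elsewhere.

**Theorem 4.5.** *On an atomless battleground, independent runs of Algorithm 1 form a Blotto equilibrium with ceiling $L_-$. Each run produces a description of its bid function in $O(k)$ time.*

*Proof.* If $q=0$, then $a_j=2B_j/T$. Otherwise $a_1=1$ and $a_j=B_j/S$ for $j\ge2$. In both cases the arcs have length at most $1$ and total length $2$. So each point is contested by exactly two players, and Player 1 is one of them if $q>0$.

The marginals at the point are those of the threshold vector with $p_j=q_j$ for these two players and $p_j=1$ for the rest. For every $\xi$, Player $i$ spends $a_iL(1-q_i)/2=B_i$. Lemma 4.4 applies. □

### 4.3 Battlegrounds with Atoms

Suppose no atom has value above $\delta>0$. Then $\Omega$ has a partition into finitely many parts, of values $v_1,\dots,v_n\in(0,\delta]$. Indeed, all but finitely many atoms fit into one part, and the atomless portion can be divided freely. Merging small parts makes $n\le2/\delta+1$. Our bid functions will be constant on each part.

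**Theorem 4.6.** *Suppose no atom has value above $\delta$. The Blotto game has an equilibrium with canonical marginals in each of the following cases:*

*(i) $\delta\le B_k/\bar L$ and $B_2=B_k$;*

*(ii) $\delta\le B_k/(2\bar L)$.*

*If $\delta\le B_k/(3\bar L)$, then, given the partition and the thresholds of Lemma 4.7, each player can sample an equilibrium strategy with $O(n)$ real operations and $O(n)$ draws from explicit one-dimensional distributions.*

The obstacle to meeting the hard budget is that $G_i^p$ has a gap in its support when $u_0<p_i<1$. We first select marginals in which no player has more than one such law.

**Lemma 4.7.** *For every partition into parts of positive values $v_1,\dots,v_n$, there are canonical marginals with constant thresholds $0=p_{1j}\le p_{2j}\le\dots\le p_{kj}$ on part $j$, with the following property. For each $i\ge3$, at most one $j$ satisfies $p_{2j}<p_{ij}<1$, and none does if $B_i=B_2$.*

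*Proof.* Fix $q\in[0,1)$ and $L=B_1+S/(1-q)$. Consider arrays $(p_{ij})_{i\ge2}$ whose columns are sorted and have product $q$. By Lemma 4.2(b), the expected spending of Player $i\ge2$ is
$$E_i=\frac L{1-q}\sum_jv_j\int_{p_{ij}}^1\Big(u^{i-1}\prod_{r>i}\max\{u,p_{rj}\}-q\Big)du .$$
It depends only on rows $i,\dots,k$.

Put $p_{k+1,j}=1$, and fill in the rows in the order $i=k,\dots,3$. Let the *floor* $f_{ij}$ be the unique $f\in[0,p_{i+1,j}]$ with $f^{i-1}\prod_{r>i}p_{rj}=q$. It exists for $i=k$, and it exists for $i<k$ because $p_{i+1,j}\ge f_{i+1,j}$.

Start row $i$ as a copy of row $i+1$, so that $E_i\le B_i$. Lower its entries continuously to their floors, one at a time from left to right. Along this path $E_i$ increases strictly. Stop when $E_i=B_i$ or when the path ends. Finally, set row 2 to its floors.

An entry is at its floor exactly when it equals $p_{2j}$. The resulting array therefore has three properties:

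- Its columns are sorted and have product $q$.
- Each row $i\ge3$ agrees with row 2 to the left of some column, and equals $1$ to the right of that column.
- For $i\ge3$ we have $E_i\le B_i$, with equality unless row $i$ equals row 2.

By descending induction on $i$, no other array has these properties: the first two place row $i$ on the path above, and the third fixes its position. The properties are closed conditions on $q$ and the array, and the arrays lie in a compact set. So the array depends continuously on $q$.

If $E_2\ge B_2$, then $E_i=B_i$ for all $i\ge3$, since otherwise $E_2=E_i<B_i\le B_2$. We now compare $E_2$ with $B_2$ at the two ends of the range of $q$.

- At $q=0$ we have $E_1=E_2$ and $\sum_iE_i=T$. Hence $E_2\ge(B_1+B_2)/2\ge B_2$.
- Lemma 4.2(d) gives $1-m_1\le1/(1+q)$. Hence $\sum_{i\ge2}E_i\le((1-q)B_1+S)/(1+q)$, which is below $S$ for $q$ near $1$. For such $q$ we must have $E_2<B_2$.

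So some $q$ gives $E_2=B_2$. Then $E_i=B_i$ for all $i\ge2$, and Lemma 4.2(b) yields $E_1=B_1$. If $B_i=B_2$, then $E_i=E_2$ forces rows $i$ and $2$ to coincide. □

The thresholds are thus found by monotone one-variable equations inside a bisection on $q$.

A family of laws is *jointly mixable* if it has a coupling with constant sum. We use the following special case of a theorem of Wang and Wang.

**Theorem 4.8** ([15, Theorem 3.2]). *Finitely many concave laws on $[0,b]$ whose means sum to at least $b$ are jointly mixable.*

The published statement concerns nonincreasing densities. An atom at zero is handled by spreading it over $[0,\varepsilon]$ and taking a weak limit of the couplings.

We also use the classical *pairing* step from Skorokhod embedding. Given a law $\nu$ with mean $m$, draw $\theta\sim\nu$. Then draw $\theta'$ from the part of $\nu$ on the other side of $m$, reweighted by $|\theta'-m|$. If $\theta=m$, take $\theta'=m$. The law on $\{\theta,\theta'\}$ with mean $m$ then averages to $\nu$.

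The next lemma absorbs one arbitrary law. Two-valued sums of two uniform variables were studied in [10], and auxiliary uniform variables are used in a similar way in [2].

**Lemma 4.9.** *Let $\mathcal A$ and $\mathcal A'$ be finite families of concave laws on $[0,b]$, each with total mean at least $2b/3$. Together with any law $\nu$ on $[0,b]$, they are jointly mixable.*

*Proof.* By pairing, we may assume that $\nu$ puts mass $1-\pi$ at $y$ and mass $\pi$ at $y+d$, where $0<d\le b$. For a point mass, take $\pi=0$ and $d=b$. Choose an integer multiple $D$ of $d$ in $[2b/3,4b/3]$.

Let $V$ be uniform on $[0,D)$. Obtain $V'$ by moving $V$ forward by $\pi d$, cyclically within its block $[rd,(r+1)d)$. Then $V'$ is also uniform, and $Y=y+\pi d+V-V'$ has law $\nu$.

Each family, together with the uniform law on $[0,D]$, has total mean at least $2b/3+D/2\ge\max\{b,D\}$. By Theorem 4.8, we can couple $\mathcal A$ with $V$, and $\mathcal A'$ with $D-V'$, so that both sums are constant. The variables of $\mathcal A$ and $\mathcal A'$ then add up to a constant minus $Y$. □

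*Proof of Theorem 4.6.* Take the marginals of Lemma 4.7, and put $b=L\delta\le\bar L\delta$. Player $i$'s spending on each part has a law on $[0,b]$, and the means of these laws sum to $B_i$. By Lemma 4.4, it suffices to show that they are jointly mixable.

*Existence.* If all these laws are concave, Theorem 4.8 applies because $B_i\ge b$. By Lemma 4.2(c), this covers Players 1 and 2, and every player in case (i).

Otherwise we are in case (ii) with $i\ge3$, and exactly one law is not concave. All of this player's laws have mean at most $b/3$, again by Lemma 4.2(c). Since $B_i\ge2b$, the concave ones have total mean at least $5b/3$. Collect them into $\mathcal A$ until its total first reaches $2b/3$. That total is below $b$, so the rest have total mean at least $2b/3$. Lemma 4.9 applies.

*Sampling.* Now $B_i\ge3b$. We use the following *rounding* step, as in [2, 13]. Given two mixtures of two components each, vary the two mixing weights along the line that preserves the total mean, until one weight reaches $0$ or $1$. Choose between the two directions at random so that both weights keep their expectations. The sampler has three stages.

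1. Every concave law is a mixture of uniform laws on intervals $[0,\theta]$ with $0\le\theta\le b$. Apply pairing to each law of $\theta$. Then round until at most one of the concave laws is not uniform.
2. Apply pairing to that law and to the non-concave law, if they are present, and round once. This leaves constants and at most one two-point law.
3. The uniform laws have total mean at least $3b-b/2-b/3=13b/6$, and each has mean at most $b/2$. Split them greedily into two families of total mean at least $2b/3$, and follow Lemma 4.9.

The first two stages preserve the total mean surely and preserve each law on average. In the third stage, Theorem 4.8 is needed only for uniform laws, where the sphere construction behind [6] is explicit. The half-lengths of the intervals satisfy the polygon inequality, so they are the lengths of planar vectors summing to zero. Three directions suffice: one for the term at which the partial sums pass half the total, one for the terms before it, and one for those after it.

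The inner products of these vectors with a uniform point of $\mathbb S^2$ sum to zero. By Archimedes' theorem they have the required uniform laws, centered at zero. Prescribing $V$ or $V'$ just fixes the latitude of the point. Each stage takes $O(n)$ steps. □

**Example 4.10.** Consider $n$ battlefields of equal value.

**Near-optimality.** Under canonical marginals, Player $k$ spends arbitrarily close to $L/n$ on some battlefield. So a Blotto profile with canonical marginals requires $n\ge L_-/B_k$. By Lemma 5.3 below, this applies to every Blotto equilibrium that also solves the Lotto game. Theorem 4.6 asks for $n\ge2\bar L/B_k$, and $2\bar L\le3L_-$. For two players, or for equal budgets, case (i) matches the necessary condition exactly.

**The choice of marginals matters.** Let $k=3$, $B_1=B_2$ and $\rho=B_3/T=1/(6r+12)$ for a positive integer $r$. Let $n=(r+\frac12)/\rho$, an integer of order $\rho^{-2}$. The fair canonical marginals have $p=(0,0,p_3)$ with $p_3^3=1-3\rho$. In units of $L/n$, Player 3's allocations lie in $\{0\}\cup[1-3\rho,1]$ and must sum to $r+\frac12$. This is impossible, since $(r+1)(1-3\rho)>r+\frac12$. The marginals of Lemma 4.7, by contrast, can be coupled for every $n\ge2/\rho$.

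## 5 Characterizing All Equilibria on Atomless Battlegrounds

**Theorem 5.1.** *Let the battleground be atomless, and let $k\ge2$ and $B_1\ge\dots\ge B_k>0$ be arbitrary.*

1. *A Blotto profile is a Nash equilibrium if and only if its marginals are canonical. Every canonical family of marginals belongs to some equilibrium.*
2. *Fair equilibria exist, and they all have the same marginals. Let $L_+$ be their ceiling.*
3. *The equilibrium payoff vectors are exactly $(1-S/L,\,B_2/L,\dots,B_k/L)$ for $L\in[L_-,L_+]$.*
4. *We have $L_-=L_+$ if and only if $k=2$ or $B_1=B_2$. If $B_1>B_2$, then every equilibrium with ceiling $L_+$ is fair.*

### 5.1 Reduction to All-Pay Auctions, and the Remaining Hurdle

Jayanti [7] used an inverse CDF to turn a single marginal into a feasible deviation. Since we do not assume fairness, we need a version for marginals that vary from point to point.

**Lemma 5.2.** *On an atomless battleground, every measurable family of laws $(F_x)$ on $\mathbb R_+$ whose means integrate to $B<\infty$ is the family of marginals of a strategy that spends $B$ almost surely.*

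*Proof.* Let $Q_x$ be the quantile function of $F_x$, and let $\xi_1,\xi_2,\dots$ be independent fair bits. For measurable maps $e_n:\Omega\to\{0,1\}$, put
$$\Phi(x)=Q_x\Big(\sum_n2^{-n}\big(\xi_n\oplus e_n(x)\big)\Big).$$
This has the required marginals for any choice of the $e_n$.

Let $M_n$ be the expectation of $\int\Phi\,d\upsilon$ given $\xi_1,\dots,\xi_n$. Then
$$M_n-M_{n-1}=(-1)^{\xi_n}\int(-1)^{e_n(x)}h(x)\,d\upsilon(x).$$
Here $h(x)$ is half the difference between the averages of $Q_x$ on the two halves of the dyadic interval selected by the first $n-1$ digits. Once $e_1,\dots,e_{n-1}$ are fixed, $h$ is one of $2^{n-1}$ integrable functions. Lyapunov's convexity theorem provides an $e_n$ for which all these integrals vanish. So $M_n=B$ for every $n$, and martingale convergence finishes the proof. □

In an *all-pay auction*, all players pay their bids, and the highest bidders share a prize that Player $i$ values at $W_i>0$. We use the classification in [1, Theorems 1–3], which reads as follows in our notation.

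> Let $W_1\ge\dots\ge W_k$. In every equilibrium, each player with $W_i<W_2$ bids zero almost surely. If $W_2=\dots=W_k=L$, then the equilibria are exactly the profiles $(G_i^p(\cdot/L))_i$ with $p$ of level $1-L/W_1$.

**Lemma 5.3.** *Every Lotto equilibrium, on any battleground, has canonical marginals. So does every Blotto equilibrium on an atomless battleground.*

*Proof.* Fix $i$, and let $w_x(t)$ be Player $i$'s expected share from bidding $t$ at $x$. Let $R(b)$ be the supremum of this player's payoff over finite mixtures of simple functions with expected spending at most $b$. The function $R$ is concave and nondecreasing. Also $R(B_i)\le U_i$, using Lemma 5.2 in the Blotto case.

Let $\lambda_i\ge0$ be a supergradient of $R$ at $B_i$. Every simple function $\psi\ge0$ then satisfies
$$\int\big(w_x(\psi(x))-\lambda_i\psi(x)\big)\,d\upsilon\le U_i-\lambda_iB_i.$$
Put $a(x)=\sup_{t\ge0}(w_x(t)-\lambda_it)$. Rational $t$ suffice in this supremum, because $w_x$ is nondecreasing. Let $\psi(x)$ be the best of the first $r$ nonnegative rationals, and let $r\to\infty$. We obtain
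$$\int a\,d\upsilon\ \le\ U_i-\lambda_iB_i\ \le\ \int\mathbb E\big[w_x(\Phi_i(x))-\lambda_i\Phi_i(x)\big]\,d\upsilon\ \le\ \int a\,d\upsilon .$$
Equality therefore holds throughout.

If $\lambda_i=0$, then $a\equiv1$ and $U_i=1$. This is impossible, because any other player can earn a positive payoff by bidding a large constant with small probability. So $\lambda_i>0$, and Player $i$ spends $B_i$ in expectation. Moreover, for almost every $x$, the bid $\Phi_i(x)$ almost surely maximizes $w_x(t)-\lambda_it$.

Thus the marginals at almost every point form an equilibrium of the all-pay auction with valuations $1/\lambda_i$. Every player spends a positive amount, so no valuation is below the second highest, which we call $L$. If one valuation exceeds $L$, then Lemma 4.2(d) shows that its owner spends strictly more than anyone else, and so is Player 1. The classification now supplies $p(x)$. It is measurable because $p_i(x)=\mathbb P(\Phi_i(x)=0)$. □

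The remaining hurdle is to decide which levels $q$ occur. The budgets constrain only the averages of the means $m_i(p(x))$, and $p(x)$ may vary freely with $x$. So we must understand a convex hull.

For $q\in(0,1)$, let $\Pi_q$ be the set of threshold vectors of level $q$, with the coordinate $p_1$ omitted. Define
$$y(p)=\frac{(m_2(p),\dots,m_k(p))}{1-q},\qquad z(q)=\frac{(B_2,\dots,B_k)}{(1-q)B_1+S}.$$
With $L$ as in (1), the budget equations of Players $2,\dots,k$ read $\int y(p(x))\,d\upsilon=z(q)$. By Lemma 4.2(b), they imply the equation of Player 1. Since $y(\Pi_q)$ is compact and the battleground is atomless,

$$\text{level }q\text{ occurs}\iff z(q)\in\operatorname{conv}y(\Pi_q). \tag{2}$$

### 5.2 Convexity

We show that every point of the surface $y(\Pi_q)$ is exposed in a positive direction, and that the surface recedes as $q$ grows. All indices in this subsection range over $2,\dots,k$. For positive weights $c=(c_i)$, write
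$$C(u)=\sum_{i:\,p_i<u}c_i,\qquad N(u)=\#\{i:p_i<u\}.$$
By Lemma 4.2(b),
$$A(p):=(1-q)^2\,c\cdot y(p)=\sum_ic_i\int_{p_i}^1(P(u)-q)\,du .$$

**Lemma 5.4.** *Every $p^*\in\Pi_q$ is the unique maximizer of $c\cdot y$ on $\Pi_q$ for some positive vector $c$.*

*Proof.* For $p\in\Pi_q$, put
$$I(u)=\int_0^uC(s)P(s)\,ds,\qquad J(u)=u\,(P(u)-q),$$
and let $g_p=I/J$ on $(u_0,1]$. Since $P(u)/q=\prod_i\max\{u/p_i,1\}$, the number $g_p(u)$ depends only on the coordinates below $u$ and their weights. It is unchanged when those coordinates and $u$ are multiplied by a common factor.

Call $p$ *stationary* for $c$ if the following two conditions hold:

- All coordinates equal to $u_0$ have the same weight, denoted $c_0$.
- Every $p_j>u_0$ satisfies $g_p(p_j)\ge c_j$, with equality if $p_j<1$.

Give weight $1$ to the smallest coordinates of $p^*$. Define the other weights by $c_j=g_{p^*}(p_j^*)>0$, in increasing order of $p_j^*$. Then $p^*$ is stationary. A maximizer exists by compactness, so it suffices to show that maximizers are stationary and that only one point is stationary.

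1. *Maximizers are stationary.* With $q$ held fixed, the formula for $A$ is continuously differentiable in $p$, and
$$\Delta_j:=p_j\,\frac{\partial A}{\partial p_j}=I(p_j)-c_jJ(p_j).$$
On $\Pi_q$, this vanishes whenever $p_j$ is a smallest coordinate. Let $p$ be a maximizer and let $p_l=u_0$, so that $p_l<1$. Multiply $p_j$ by $e^s$ and $p_l$ by $e^{-s}$. This stays in $\Pi_q$ for small $s<0$, and also for small $s>0$ if $p_j<1$. The derivative of $A$ at $s=0$ is $\Delta_j$, which gives the second condition.

   For the first condition, let $M=\{i:p_i=u_0\}$. Suppose $j,l\in M$ satisfy $c_l>c_j=\min_{i\in M}c_i$. Make the same move with small $s>0$. At the moved point $\Delta_l=0$, while
$$\Delta_j=q\sum_{i\in M}(c_i-c_j)(p_j-p_i)+O(s^2)\ \ge\ 2qu_0(c_l-c_j)s+O(s^2)\ >\ 0 .$$
So $A$ increases, a contradiction.

2. *If $p$ is stationary, then $g_p$ is strictly decreasing and stays below $c_0$.* Put
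$$f=\frac{I'}{J'}=\frac{C}{N+1-q/P}.$$
Between consecutive coordinates, $J'>0$, the function $f$ is strictly decreasing, and $g_p'=(f-g_p)J'/J$. On the first such interval, $f$ starts at $c_0$, and $g_p(u)$ is a weighted average of the values of $f$ to the left of $u$. Hence $f<g_p<c_0$ there.

   When $u$ passes a coordinate $p_j\in(u_0,1)$, the numerator of $f$ gains $c_j=g_p(p_j)$ and its denominator gains $1$. This preserves $f<g_p$. On the next interval, $g_p(u)$ is a weighted average of $g_p(p_j)$ and the values of $f$ on $(p_j,u)$, all of which exceed $f(u)$. By induction, $f<g_p$ throughout, so $g_p$ is strictly decreasing.

3. *Only one point is stationary.* Let $p$ and $p'$ be stationary. By Step 2, the smallest coordinates of each are exactly those of largest weight. Let $\sigma$ be the ratio of the smallest coordinate of $p'$ to that of $p$. We may assume $\sigma\ge1$. We claim that $p_j'=\min\{1,\sigma p_j\}$ for all $j$.

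   If not, choose a violating $j$ that minimizes $u=\min\{p_j',\sigma p_j\}$. Then $\min_ip_i'<u<1$, and $p'$ and $\sigma p$ have the same coordinates below $u$. Hence $g_{p'}(u)=g_p(u/\sigma)$. If $u=p_j'<\sigma p_j$, then
$$c_j=g_{p'}(u)=g_p(u/\sigma)>g_p(p_j)\ge c_j .$$
If $u=\sigma p_j<p_j'$, then
$$c_j=g_p(u/\sigma)=g_{p'}(u)>g_{p'}(p_j')\ge c_j .$$
Both are impossible, which proves the claim. So $p'\ge p$ coordinatewise. The two vectors have the same positive product, so they are equal. □

**Lemma 5.5.** *For every positive $c$, the function $H_c(q)=\max_{p\in\Pi_q}c\cdot y(p)$ is nonincreasing on $(0,1)$.*

*Proof.* Take a maximizer $p$ at some level. Permuting $p$ permutes $y(p)$, and smaller thresholds have larger means. By rearrangement, we may therefore number the coordinates so that $p_2\le\dots\le p_k$ and $c_2\ge\dots\ge c_k$.

Now lower $p_2$ continuously, so that $q$ passes through every smaller positive level. For $u>p_2$, neither $C(u)$ nor $P(u)$ depends on $p_2$, and $P(p_2)=q$. Hence $dA/dq=-\int_{p_2}^1C\,du$ along this path. Using $dt=NP\,du/((1-q)u)$, we get
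$$\frac{d}{dq}\,(c\cdot y)=\frac1{(1-q)^2}\int_{p_2}^1C(u)\,(2t(u)-1)\,du=\frac1{1-q}\int_0^1(2t-1)\,\frac CN\cdot\frac uP\,dt .$$
Both $C/N$ and $u/P$ are positive and nonincreasing in $t$, so the last integral is at most zero. Lowering the level therefore does not lower $c\cdot y$. □

### 5.3 Proof of the Characterization

*Proof of Theorem 5.1.* Part 1 follows from Lemmas 4.4, 5.2 and 5.3. Lemma 4.7 with $n=1$ then shows that a fair equilibrium exists. Let $p^*$ and $q^*$ be the threshold vector and level of any fair equilibrium.

*The case $B_1=B_2$.* Here $L_-=\bar L=T$, so by (1) every equilibrium has ceiling $T$ and level $0$. The order of the budgets forces $p^*$ to be sorted. It is therefore the unique array for $n=1$ and $q=0$ in the proof of Lemma 4.7 (see also [9, Theorem 3]). This proves parts 2–4 in this case.

*The case $B_1>B_2$.* At level $0$ the two largest means are equal, so $q^*>0$. Thus $y(p^*)=z(q^*)$. Note that every coordinate of $z(q)$ is strictly increasing in $q$.

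1. *No level above $q^*$ occurs.* Take $c$ from Lemma 5.4 for $p^*$. For $q>q^*$, Lemma 5.5 gives
$$c\cdot z(q)>c\cdot z(q^*)=H_c(q^*)\ge H_c(q).$$
So (2) fails.

2. *The marginals of level $q^*$ are unique.* At that level, $\int c\cdot y(p(x))\,d\upsilon=H_c(q^*)$. This forces $p(x)=p^*$ almost everywhere. The fair equilibrium was arbitrary, so every fair equilibrium has the largest level that occurs. This proves part 2 and the second claim of part 4.

3. *Every ceiling in $[L_-,L_+]$ occurs.* Theorem 4.5 gives $L_-$. By (1), any larger ceiling in this range corresponds to a level $q\in(0,q^*]$ with $(1-q)B_1\le S$. The last inequality says that the coordinates of $z(q)$ sum to at least $1/2$.

   In logarithmic coordinates, $\Pi_q$ is a simplex. The continuous map $p\mapsto y(p)/\sum_iy_i(p)$ sends each face $\{p_i=1\}$ into the face $\{y_i=0\}$ of the standard simplex. Such a map is onto, by a standard consequence of Brouwer's theorem. So $y(p)=\sigma z(q)$ for some $p\in\Pi_q$ and some $\sigma>0$. Taking $c'$ from Lemma 5.4 for this $p$, we get
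$$\sigma\,c'\cdot z(q)=H_{c'}(q)\ge H_{c'}(q^*)\ge c'\cdot z(q^*)\ge c'\cdot z(q).$$
Hence $\sigma\ge1$.

   The map $y$ sends the vertices of $\Pi_q$ to the coordinate vectors of length $1/2$. So $\operatorname{conv}y(\Pi_q)$ also contains the multiple $\sigma'z(q)$ whose coordinates sum to $1/2$, and $\sigma'\le1$. The convex hull therefore contains $z(q)$, and level $q$ occurs by (2).

Together with (1), Steps 1 and 3 prove part 3. Finally, if $k=2$, then $L_-=\bar L$. If $k\ge3$, then $q^*>0$ gives $L_+>T$, and the strict inequality in Lemma 4.2(d) gives $L_+>2B_1$. So $L_+>L_-$. □

**Corollary 5.6.** *Every equilibrium of Interval Blotto pays each player $1/k$. If an equilibrium is symmetric or fair, then its marginals are $k\cdot\mathrm{Beta}(\frac1{k-1},1)$ almost everywhere. In particular, symmetric equilibria are fair. For $k\ge3$, there are also equilibria that are neither symmetric nor fair.*

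*Proof.* Here $q=0$ and $L=k$. Under symmetry, all coordinates of $p(x)$ are equal. Under fairness, $p$ is constant and all its means are equal, which again forces equal coordinates. Two coordinates vanish, so $p(x)=0$ in both cases. Algorithm 1 supplies the last claim. □

**Example 5.7.** Take budgets $(2,1,1)$ on the unit interval, so that $L_-=4$. The fair equilibria have $p=(0,r,r)$. The equation $y(p)=z(r^2)$ reduces to $4r^3+5r^2-2r-1=0$, which gives $r\approx0.539$ and $L_+\approx4.818$. Player 1's equilibrium payoffs therefore fill the interval from $1/2$ to about $0.585$. The two weaker players do best when they divide the interval and never meet each other.

## 6 Remarks & Open Problems

On atomless battlegrounds, Theorem 5.1 determines all equilibria and all equilibrium payoffs, and Algorithm 1 answers the sampling question of [7] for every budget vector. With atoms, Theorem 4.6 gives existence and sampling only under the stated bounds. Its sampler is analyzed in exact real arithmetic, and we have not bounded the bit complexity of finding the thresholds. It also does not classify the Blotto equilibria on such battlegrounds.

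We do not know whether $\delta\le B_k/\bar L$ suffices for existence for every budget vector. We have proved this only when $B_2=B_k$. With fewer than $L_-/B_k$ equally valued battlefields, no Blotto equilibrium solves the Lotto game, so that range needs different marginals. It would also be interesting to describe the set of equilibrium payoffs when the players have different value measures.
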